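\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{ex}{Example}[section]

\newcommand{\Sr}{\mathcal{S}_r}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{Multi-fold product-PCA: exact ordering-robustness against\\ outliers of any size, without efficiency loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hung and Huang (2023) showed that product-PCA (PPCA) is as efficient as principal component analysis (PCA), and that it orders the leading eigenvalues better when there is one outlier of infinitesimal weight satisfying a sign condition. This article replaces that local comparison by global results. We show that the PPCA eigenvalues solve an estimating equation with a bounded matrix score. The equation extends from two data blocks to $m$ blocks, and we call the resulting method $m$-PPCA. At the population level, we find the exact effect of an outlier. For every outlier, contamination level and target rank, the reconstruction error of $m$-PPCA is at most that of PCA and is nonincreasing in $m$. The ordering gain of Hung and Huang is multiplied by $m-1$. For arbitrarily corrupted blocks, the breakdown point of the leading rank-$r$ subspace is exactly $\{1-(\lambda_{r+1}/\lambda_r)^{1/2}\}/2$, and a finite-sample bound covers adversarial outliers under a fourth moment condition. On clean data, $m$-PPCA remains asymptotically equivalent to PCA when $m$ and the dimension grow at the stated rates. A version averaged over splits keeps this equivalence for weak spikes, where PPCA is known to lose it.
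\end{abstract}

\section{Introduction}\label{sec.intro}

Principal component analysis (PCA) reduces dimension by keeping the directions of largest variance. Let $X\in\mathbb{R}^p$ have distribution $F$, known mean $0$, and covariance $\Sigma=\sum_{j=1}^p\lambda_j\gamma_j\gamma_j^\top$, where $\lambda_1\ge\cdots\ge\lambda_p>0$. For a given $r<p$ with $\lambda_r>\lambda_{r+1}$, the target is
\[
\Sr={\rm span}(\gamma_1,\ldots,\gamma_r),
\]
and $P$ denotes the orthogonal projection onto it. Given independent copies $X_1,\ldots,X_n$ of $X$, PCA computes the ordered eigenpairs $(\tilde\lambda_j,\tilde\gamma_j)$ of $\hat S=n^{-1}\sum_iX_iX_i^\top$ and reports $\tilde P=\sum_{j\le r}\tilde\gamma_j\tilde\gamma_j^\top$. An outlier that lifts a noise eigenvalue above a signal eigenvalue removes a whole signal direction from this estimate. Resistance to such swaps is called ordering-robustness.

Building on the cross-data-matrix PCA (CDM-PCA) of Yata and Aoshima (2010), Hung and Huang (2023) introduced product-PCA (PPCA). It splits the sample in half and takes the singular value decomposition of $\hat S_1^{1/2}\hat S_2^{1/2}$, where $\hat S_1$ and $\hat S_2$ are the covariance matrices of the halves. They proved that PPCA has the limiting distribution of PCA for fixed $p$ and for sufficiently strong spikes. Their main result, Theorem 4 of that paper, concerns one outlier $x$ of weight $\varepsilon\to0$. It gives the $\varepsilon^2$ term of the ordering gain of PPCA over PCA. This term is positive for many $x$, but not for all.

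\subsection{Motivating examples}

The first example, adapted from Hung and Huang (2023), shows the limits of a two-block method.

\begin{ex}\label{ex.one}
Let $\Sigma=a\xi\xi^\top+(I-\xi\xi^\top)$ with $\|\xi\|=1$ and $a>1$, and let $x\perp\xi$. Up to scale, PCA works with $\Sigma+\varepsilon xx^\top$, and PPCA with the pair $(\Sigma+2\varepsilon xx^\top,\Sigma)$. The direction of $x$ receives the eigenvalue $1+\varepsilon\|x\|^2$ from PCA and $(1+2\varepsilon\|x\|^2)^{1/2}$ from PPCA. Both exceed $a$ for large $\|x\|$, so one outlier defeats both methods.
\end{ex}

A geometric mean of $m$ blocks would still be unbounded in $x$. There is another way to pass from two blocks to $m$.

\begin{ex}[continued from Example~\ref{ex.one}]\label{ex.two}
The geometric mean $s=\sqrt{u_1u_2}$ of two positive numbers solves the case $m=2$ of
\begin{equation}\label{scalar}
\frac1m\sum_{\ell=1}^m\frac{u_\ell}{u_\ell+s}=\frac12 .
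\end{equation}
Take $m\ge3$, $u_1=1+m\varepsilon\|x\|^2$ and $u_2=\cdots=u_m=1$. The first summand is below one, which forces $s<m/(m-2)$. Thus $\xi$ stays in first place for every $\varepsilon$ and $\|x\|$ once $a\ge m/(m-2)$.
\end{ex}

Our starting point is that the matrix form of (\ref{scalar}) gives exactly the PPCA eigenvalues when $m=2$, even though $\hat S_1$ and $\hat S_2$ do not commute.

\subsection{Contribution and organization}

Two later papers are closest to this one. Hung, Yeh and Huang (2024) studied PPCA when $p/n\to c\in(0,\infty)$ and the spikes are bounded. With unit noise, PPCA separates a spike only above $(1+c+\sqrt{c^2+4c})^{1/2}$, whereas PCA does so above $1+\sqrt c$. PPCA therefore loses efficiency in that regime. Their robustness analysis treats orthogonal outliers, and large ones still reverse the ordering. Hung, Jou, Huang and Eguchi (2025) aggregated $m$ blocks by matrix means and recommended the harmonic mean (HM-PCA). Their efficiency theorem keeps $m$ and $p$ fixed, and their ordering theorems are again expansions as $\varepsilon\to0$. They also observed that HM-PCA has a boundedness property like that of Example~\ref{ex.two} in the same commuting model.

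We call the method defined by the matrix form of (\ref{scalar}) multi-fold product-PCA ($m$-PPCA). Our findings are as follows.
\begin{enumerate}
\item[(A)] Without outliers, $m$-PPCA is asymptotically equivalent to PCA. This holds for growing $m$ and $p$ (Theorems~\ref{thm.eff} and~\ref{thm.many}) and, after averaging over splits, for weak spikes (Theorem~\ref{thm.weak}).
\item[(B)] With one outlier of any weight and position, the population $m$-PPCA subspace never has larger reconstruction error than that of PCA. This is part of our main result, Theorem~\ref{thm.main}, which contains the ordering expansion of Hung and Huang as the case $m=2$, $\varepsilon\to0$. With many outliers of any size, we obtain the exact breakdown point (Theorem~\ref{thm.break}) and guarantees for samples (Theorems~\ref{thm.sample} and~\ref{thm.weakrob}).
\end{enumerate}

Several ingredients come from other work. The matrix $C(s)$ in (\ref{Cs}) is the resolvent average of Bauschke, Moffat and Wang (2010). Applying a bounded score to block statistics is the median-of-means principle; see Minsker (2019) for its efficiency. The symmetry argument in Theorem~\ref{thm.many} follows Fan et al.\ (2019). Lodhia, Levin and Levina (2022) studied a Rao--Blackwellized harmonic mean, which removes the dependence on the split. Lemma~\ref{lem.equiv} is an operator-norm form of the equivalence between subsampling and ridge regularization (Patil and Du, 2023; LeJeune et al., 2024). At $s=0$, our matrix $R(s)$ is an average of projections onto block spans. Cen, Yan and Cho (2026) proposed such an average for elliptical factor models and bounded its error in the presence of anomalies.

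Section~\ref{sec.method} defines the method and treats efficiency. Section~\ref{sec.robust} treats robustness, and Section~\ref{sec.disc} discusses what remains open. The proofs are in the Appendix.

\section{The Proposed Method: Multi-fold Product-PCA}\label{sec.method}

We write $\lambda_j(A)$ for the $j$th largest eigenvalue of a symmetric matrix $A$, $\|A\|$ for the operator norm, and $\preceq$ for the positive semidefinite order. Fix an integer $1\le m\le n$ and put $b=n/m$. For $J\subseteq\{1,\ldots,n\}$ let $\hat S_J=b^{-1}\sum_{i\in J}X_iX_i^\top$. The symbol $\av{\cdot}$ denotes an average over $J$, with the data held fixed, under one of two designs.
\begin{itemize}
\item \emph{Single split.} The set $J$ is uniform over the blocks of one partition into $m$ sets of size $b$, chosen independently of the data. Here $m$ divides $n$.
\item \emph{All splits.} Each index receives an independent uniform label in $\{1,\ldots,m\}$, and we average over the $m$ resulting blocks and over all labelings. Equivalently, $J$ contains each index independently with probability $1/m$.
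\end{itemize}
In both cases $\langle\hat S_J\rangle=\hat S$. Results hold for both designs unless one is named.

For $A\succeq0$ and $s>0$ let $f_s(A)=A(A+sI)^{-1}$. Its limit $f_0(A)$ is the projection onto the range of $A$. Define
\begin{equation}\label{def}
R(s)=\langle f_s(\hat S_J)\rangle,\qquad
\hat\lambda_j=\inf\{s>0:\lambda_j(R(s))\le 1/2\}.
\end{equation}
The function $R$ is continuous on $[0,\infty)$ and tends to zero at infinity. For $s'>s$ we have $R(s')\preceq cR(s)$ with some $c<1$, so $\lambda_j(R(s))$ decreases strictly while it is positive. For $s>0$ we can also write $R(s)=f_s(C(s))$, where
\begin{equation}\label{Cs}
C(s)=\langle(\hat S_J+sI)^{-1}\rangle^{-1}-sI\succeq0 .
\end{equation}
Hence $R(s)$ and $C(s)$ have the same ordered eigenvectors, and
\begin{equation}\label{sign}
\hat\lambda_j-s,\qquad \lambda_j(R(s))-\tfrac12,\qquad \lambda_j(C(s))-s
\qquad\text{have the same sign for every }s>0.
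\end{equation}

\medskip
\hrule\vspace{2mm}\noindent{\bf Algorithm (Implementation of $m$-PPCA)}\vspace{2mm}\hrule
\begin{enumerate}
\item Form the block matrices $\hat S_J$ and the function $R(s)$.
\item Solve $\lambda_j(R(s))=1/2$ by bisection to get $\hat\lambda_j$. If there is no positive root, set $\hat\lambda_j=0$.
\item Take the leading eigenvectors $\hat\gamma_1,\ldots,\hat\gamma_r$ of $R(\hat\lambda_r)$, breaking ties arbitrarily, and report $\hat P=\sum_{j\le r}\hat\gamma_j\hat\gamma_j^\top$.
\end{enumerate}
\hrule
\medskip

For all splits, $N$ random draws of $J$ approximate $R(s)$ with mean squared Frobenius error at most $\min(n,p)/N$. Our theorems refer to the exact average. The next result explains the name of the method.

\begin{prop}\label{prop.ppca}
For $m=1$, $m$-PPCA is PCA. For a single split with $m=2$, $\hat\lambda_j$ is the $j$th singular value of $\hat S_1^{1/2}\hat S_2^{1/2}$ for every $j$. If $\hat\lambda_j>0$, the $j$th CDM-PCA direction is an eigenvector of $R(\hat\lambda_j)$ with eigenvalue $1/2$.
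\end{prop}

Every statement below about the eigenvalues of single-split $2$-PPCA is therefore a statement about PPCA. The directions are extracted differently, since PPCA averages left and right singular vectors.

We turn to efficiency. Let $p_*=\tr(\Sigma)/\lambda_r$ be the effective dimension. The quantities $p$, $m$ and $F$ may depend on $n$, and eigenvectors are signed to have nonnegative inner product with their targets. We use the following conditions.
\begin{enumerate}
\item[(C1)] For a constant $\kappa$, $E(v^\top X)^4\le\kappa(v^\top\Sigma v)^2$ for all $v$.
\item[(C2)] The rank $r$ is fixed, $\lambda_1/\lambda_r$ is bounded, and $\min_{j\le r}\lambda_j/\lambda_{j+1}$ is bounded away from $1$.
\item[(C3)] $X=\Sigma^{1/2}Z$, where $Z$ has independent entries with mean $0$, variance $1$ and uniformly bounded sub-Gaussian norms.
\end{enumerate}
Condition (C3) implies (C1).

\begin{thm}\label{thm.eff}
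Assume (C1), (C2) and $mp_*=o(\sqrt n)$. For $j,k\le r$,
\[
\frac{\hat\lambda_j-\tilde\lambda_j}{\lambda_j}=O_p\Big(\frac{mp_*}{n}\Big),\qquad
\gamma_k^\top(\hat\gamma_j-\tilde\gamma_j)=O_p\Big(\frac{mp_*}{n}\Big),\qquad
\|\hat\gamma_j-\tilde\gamma_j\|=O_p\Big(\frac{mp_*^{3/2}}{n}\Big).
\]
The first two quantities are thus $o_p(n^{-1/2})$, and the third is $o_p\{(p_*/n)^{1/2}\}$.
\end{thm}

In the spiked model of Hung and Huang (2023), $\lambda_j\asymp p^\alpha$ for $j\le r$ and the other eigenvalues are bounded. Then $p_*=O(1+p^{1-\alpha})$, so for fixed $m$ our growth condition follows from their condition $p^{2(1-\alpha)}/n\to0$. For fixed $p$, Theorem~\ref{thm.eff} allows any $m=o(\sqrt n)$. Under a symmetry that all elliptical distributions have, the eigenvectors allow many more blocks.

\begin{thm}\label{thm.many}
Let $p$ and $F$ be fixed, with $E\|X\|^4<\infty$ and $\lambda_1>\cdots>\lambda_{r+1}$. Suppose that the law of $(\gamma_1^\top X,\ldots,\gamma_p^\top X)$ is invariant under changing the sign of any coordinate. If $m=o(n)$, then $\sqrt n(\hat\gamma_j-\tilde\gamma_j)=o_p(1)$ for $j\le r$.
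\end{thm}

The next theorem reaches $p_*\asymp n$, which includes bounded spikes with $p\asymp n$. Let $\tilde g=(\tilde\lambda_r-\tilde\lambda_{r+1})/\lambda_r$ be the relative eigengap of PCA.

\begin{thm}\label{thm.weak}
Assume (C2), (C3) and $p_*=O(n)$, and use all splits with $m\ge2$. There is a constant $C$ such that, with probability tending to one,
\[
\tilde g\,\|\hat P-\tilde P\|\le Cm\sqrt{\log n/n}.
\]
\end{thm}

Suppose that $m$ is fixed and $\tilde g$ stays away from zero. Using Theorem~\ref{thm.eff} when $p_*\le n^{1/4}$ and Theorem~\ref{thm.weak} otherwise, we get $\|\hat P-\tilde P\|=o_p\{(p_*/n)^{1/2}\}$ over the whole range $p_*=O(n)$. The difference between the methods is thus negligible relative to $(p_*/n)^{1/2}$, the usual error rate of PCA.

\section{The Robustness of $m$-PPCA}\label{sec.robust}

Following Hung and Huang (2023), we measure the separation of a signal eigenvalue from a noise eigenvalue by
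\[
\rho_{jk}=\frac{\lambda_j}{\lambda_j+\lambda_k},\qquad j\le r<k.
\]
These ratios describe the estimation of $\Sr$ only indirectly. We therefore also use $\|\hat P-P\|$, the sine of the largest principal angle, and the excess reconstruction error of a rank-$r$ projection $\Pi$,
\[
\mathcal L(\Pi)=E\|X-\Pi X\|^2-E\|X-PX\|^2=\tr\{\Sigma(P-\Pi)\}.
\]

\subsection{Functional representation and perturbation mechanism}

At the population level, the blocks have covariance matrices $\Sigma_1,\ldots,\Sigma_m$. The $m$-PPCA functional is given by (\ref{def}) with $R(s)=m^{-1}\sum_\ell f_s(\Sigma_\ell)$. We keep hats for $m$-PPCA and tildes for PCA.

In the perturbation of Hung and Huang (2023) and Hung et al.\ (2025), PCA sees $F_{x,\varepsilon}=(1-\varepsilon)F+\varepsilon\delta_x$. The first block sees $F_{x,m\varepsilon}$, and the other blocks see $F$. The covariance matrices are
\begin{equation}\label{pert0}
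\text{PCA: }(1-\varepsilon)(\Sigma+\varepsilon xx^\top);\qquad
\Sigma_1=(1-m\varepsilon)(\Sigma+m\varepsilon xx^\top),\quad \Sigma_2=\cdots=\Sigma_m=\Sigma.
\end{equation}
Removing the scalar factors gives the additive form
\begin{equation}\label{pert}
\text{PCA: }\Sigma+\varepsilon xx^\top;\qquad
\Sigma_1=\Sigma+m\varepsilon xx^\top,\quad \Sigma_2=\cdots=\Sigma_m=\Sigma.
\end{equation}
For PCA and PPCA the factors only rescale the spectrum, so (\ref{pert0}) and (\ref{pert}) give identical ratios $\rho_{jk}$. For $m\ge3$ they give the same ordering gain to order $\varepsilon^2$, as shown below.

\subsection{Ordering-robustness of $m$-PPCA}

Parts (a)--(c) of our main theorem place no restriction on the size of the contamination.

\begin{thm}[Exact ordering-robustness]\label{thm.main}
Let $\Sigma$ have distinct eigenvalues.
\begin{enumerate}
\item[(a)] Let $\Sigma_\ell=\Sigma+O_\ell$ with arbitrary $O_\ell\succeq0$, and apply PCA to $m^{-1}\sum_\ell\Sigma_\ell$. Then
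\[
\lambda_j\le\hat\lambda_j\le\tilde\lambda_j,\qquad j=1,\ldots,p.
\]
If every $O_\ell$ vanishes on $\Sr$, and eigenvalues are labeled separately within $\Sr$ and $\Sr^\perp$, then $\tilde\rho_{jk}\le\hat\rho_{jk}\le\rho_{jk}$ for all $j\le r<k$.

\item[(b)] Under (\ref{pert}), for every $x$ and all $\varepsilon,s>0$,
\begin{equation}\label{exact}
C(s)=\Sigma+\varepsilon_m(s)\,xx^\top,\qquad
\varepsilon_m(s)=\frac{\varepsilon}{1+(m-1)\varepsilon\,x^\top(\Sigma+sI)^{-1}x}.
\end{equation}
Thus $\hat\lambda_j$ is the unique positive solution of $s=\lambda_j(\Sigma+\varepsilon_m(s)xx^\top)$.

\item[(c)] Under (\ref{pert}), let $\hat P_m$ be the $m$-PPCA projection. For every $x$, every $\varepsilon>0$ and every $r$,
\[
\mathcal L(\tilde P)\ge\mathcal L(\hat P_2)\ge\mathcal L(\hat P_3)\ge\cdots.
\]
All the inequalities are strict if $\gamma_j^\top x\ne0$ for all $j$, and hence for almost every $x$.

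\item[(d)] Let $d_j=(\gamma_j^\top x)^2/\lambda_j$ and $\tau_{jk}(x)=(\hat\rho_{jk}-\tilde\rho_{jk})/\{\rho_{jk}(1-\rho_{jk})\}$. Under either (\ref{pert0}) or (\ref{pert}), for fixed $m$ and $x$ and as $\varepsilon\to0$,
\[
\tau_{jk}(x)=(m-1)\varepsilon^2\left\{d_k\,x^\top(\lambda_kI+\Sigma)^{-1}x-d_j\,x^\top(\lambda_jI+\Sigma)^{-1}x\right\}+O(\varepsilon^3).
\]
\end{enumerate}
\end{thm}

For $m=2$, part (d) is the ordering expansion in Theorem 4 of Hung and Huang (2023), and part (b) is the exact equation behind it. Although PPCA uses no explicit weights, (\ref{exact}) shows that it acts as PCA with the outlier down-weighted according to a ridge Mahalanobis distance. Part (a) extends the comparison in their Corollary 6(a) from one infinitesimal outlier to any number of outliers, of any size and in any blocks. Part (c) needs no sign condition on $x$. The subspace improves even when $\tau_{jk}(x)$ is negative.

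\begin{rmk}
Let $D=x^\top\Sigma^{-1}x$ and $\Delta=(p-r)^{-1}\sum_{k>r}d_k-r^{-1}\sum_{j\le r}d_j$. By (d) and Theorem 4(b) of Hung and Huang (2023), the average of the $\tau_{jk}$ has leading term $(m-1)\varepsilon^2D(\Delta+\Delta')/2$, with their $\Delta'\ge0$. For HM-PCA the leading term is $(m-1)\varepsilon^2(D-1)\Delta$ (Hung et al., 2025, Theorem 5). At equal $m$, HM-PCA can thus have about twice our infinitesimal gain, while $(2m-1)$-PPCA has the larger gain whenever $\Delta>0$. The two methods differ more in the large. The harmonic mean is $\preceq m\Sigma_\ell$ for each $\ell$, so one nearly singular block can erase a signal direction. The next theorem shows how many arbitrary blocks $m$-PPCA withstands.
\end{rmk}

\begin{thm}[Breakdown point]\label{thm.break}
Suppose that $\pi m$ of the matrices $\Sigma_\ell$ are arbitrary positive semidefinite matrices, where $0<\pi<1/2$, and that the others equal $\Sigma$. Then
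\[
(1-2\pi)\lambda_j\le\hat\lambda_j\le\frac{\lambda_j}{1-2\pi},\qquad j=1,\ldots,p.
\]
Let $\pi^*=\{1-(\lambda_{r+1}/\lambda_r)^{1/2}\}/2$. If $\pi<\pi^*$, then $\hat\lambda_{r+1}<\hat\lambda_r$ and
\[
\|\hat P-P\|\le\frac{\pi}{1-\pi}\cdot\frac{(1-2\pi)\lambda_r+\lambda_{r+1}}{(1-2\pi)\lambda_r-\lambda_{r+1}}<1.
\]
If $\pi>\pi^*$, some choice of the arbitrary matrices gives $\hat P\gamma_r=0$.
\end{thm}

We now return to samples. In the next theorem, the outliers may be chosen with knowledge of both the data and the partition.

\begin{thm}\label{thm.sample}
Assume (C1). Let $\theta=2\rho_{r,r+1}-1$ and $\delta\in(0,1)$, and suppose that
\[
\eta:=\frac{\kappa mp_*}{n}+\frac{K+\log(6pm/\delta)}{m}\le\frac{\theta}{6}.
\]
With probability at least $1-\delta$, for every replacement of at most $K$ observations by arbitrary vectors, $m$-PPCA of the modified sample satisfies
\[
\frac{1-2\eta}{1+2\eta}\le\frac{\hat\lambda_r}{\lambda_r}\le\frac{1+2\eta}{1-2\eta},\qquad
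\hat\lambda_{r+1}<\hat\lambda_r,\qquad
\|\hat P-P\|\le\frac{3\eta}{\theta}.
\]
\end{thm}

Taking $m$ to be a small multiple of $\theta n/(\kappa p_*)$ allows $K+\log(6pm/\delta)$ of order $\theta^2n/(\kappa p_*)$. For fixed $p$, this is a positive fraction of the sample. When $p_*\asymp n$ the bound gives little, and a different mechanism provides protection.

\begin{thm}\label{thm.weakrob}
Assume (C2), (C3) and $p_*\asymp n$, and use all splits. There is an $m_0$, depending only on the constants in these assumptions, such that the following holds for each fixed $m\ge m_0$. Let $\hat P'$ be computed from $X_i'=a_i(X_i+e_i)$, let $\tilde P$ and $\tilde g$ be computed from the clean $X_i$, and put $\omega=\|[e_1,\ldots,e_n]\|/\sqrt{n\lambda_r}$. For a constant $C$, with probability tending to one,
\[
\tilde g\,\|\hat P'-\tilde P\|\le C\big(\omega+\sqrt{\log n/n}\big)
\]
simultaneously for all scalars $a_i\ne0$ and all vectors $e_i$.
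\end{thm}

For example, multivariate $t$ data with any degrees of freedom give asymptotically the same subspace as PCA of the underlying Gaussian sample, provided $\tilde g$ stays away from zero. The theorem also covers outliers in random directions, the setting considered by Hung, Yeh and Huang (2024).

\begin{cor}\label{cor.bbp}
Let $X$ be Gaussian and $p/n\to c\in(0,\infty)$. Let $\lambda_1>\cdots>\lambda_r>1+\sqrt c$ be fixed, and let $\lambda_k=1$ for $k>r$. Replace a nonrandom set of $K=o(n)$ observations by $a_i\nu_i$, where the $\nu_i$ are independent uniform unit vectors, independent of the data, and the $a_i\ne0$ are arbitrary. For all splits and fixed $m\ge m_0$,
\[
\gamma_j^\top\hat P'\gamma_j\stackrel{p}{\to}\frac{1-c/(\lambda_j-1)^2}{1+c/(\lambda_j-1)},\qquad j\le r.
\]
This is the limit attained by PCA on clean data.
\end{cor}

We collect the cases in which a single choice of $m$ gives both efficiency and robustness.

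\medskip
\hrule\vspace{2mm}\noindent{\bf Ordering-robustness of $m$-PPCA without efficiency loss}\vspace{2mm}\hrule
\begin{enumerate}
\item[(i)] Assume (C1), (C2) and $K+\log(pn)\ll m\ll\sqrt n/p_*$. Then $m$-PPCA is equivalent to PCA on clean data, and it estimates $\Sr$ consistently under $K$ adversarial outliers.
\item[(ii)] Under the assumptions of Theorem~\ref{thm.many}, the same holds for the eigenvectors with any prescribed $K=o(n)$, on taking $K+\log n\ll m\ll n$.
\item[(iii)] In the Gaussian spiked model with $p\asymp n$, all-splits $m$-PPCA with fixed $m\ge m_0$ attains the threshold and the limiting accuracy of clean PCA. It keeps both under $o(n)$ randomly directed outliers of any size.
\end{enumerate}
\hrule

\section{Discussion}\label{sec.disc}

Writing PPCA as an estimating equation turns its infinitesimal robustness into an exact comparison with PCA, and it leads to a method with a positive breakdown point. Some limitations remain.
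\begin{itemize}
\item {\bf Adversarial outliers in high dimension.} Theorem~\ref{thm.sample} tolerates on the order of $n/p_*$ outliers. The covariance estimators of Abdalla and Zhivotovskiy (2022) and Oliveira and Rico (2022) attain optimal worst-case rates, up to constants, with a contamination term free of $p_*$. We do not improve those rates. Our aim is robustness together with first-order equivalence to PCA.
\item {\bf Eigenvalues under weak spikes.} Theorems~\ref{thm.weak} and~\ref{thm.weakrob} concern only the subspace. For large $m$ the $\hat\lambda_j$ vanish in that regime, and the directions are ordered by $R(0)$. Estimating the spike sizes would require a separate correction.
\item {\bf Implementation.} We have taken the mean and the rank as known, and we have not studied a data-driven choice of $m$ or the numerical performance of the method.
\end{itemize}

\appendix
\section{Proofs}

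Below, $c$ and $C$ without an argument are positive constants that may change from line to line.

\subsection{Preliminaries}

We use Weyl's inequality and two forms of the Davis--Kahan (1970) theorem. If $\Pi$ and $\Pi'$ are leading rank-$r$ eigenprojections of symmetric matrices $A$ and $A'$, then
\begin{equation}\label{DK}
\begin{aligned}
\{\lambda_r(A')-\lambda_{r+1}(A)\}\,\|\Pi'-\Pi\|&\le\|A'-A\|,\\
\{\lambda_r(A)-\lambda_{r+1}(A)\}\,\|\Pi'-\Pi\|&\le2\|A'-A\|.
\end{aligned}
\end{equation}
If $\|v\|=1$ and $\lambda$ is at distance at least $c$ from all eigenvalues of $A$ except the $j$th, then the suitably signed $j$th eigenvector $g$ satisfies
\begin{equation}\label{resid}
\|g-v\|\le\sqrt2\,\|(A-\lambda I)v\|/c.
\end{equation}
For $A,B\succeq0$ and $s>0$, put $D=A-B$, $G=(B+sI)^{-1}$ and $Q=(A+sI)^{-1}$. The resolvent identity gives
\begin{equation}\label{resolvent}
f_s(A)-f_s(B)=sGDQ=sGDG-sGDQDG.
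\end{equation}

\begin{lem}\label{lem.sandwich}
Let $C(s)$ be formed as in (\ref{Cs}) from matrices $A_J\succeq0$. For every symmetric $B$,
\begin{equation}\label{identity}
\av{(A_J-B)(A_J+sI)^{-1}(A_J-B)}=\av{A_J}-C(s)+\{B-C(s)\}\{C(s)+sI\}^{-1}\{B-C(s)\}.
\end{equation}
Consequently $0\preceq\av{A_J}-C(s)\preceq s^{-1}\av{(A_J-B)^2}$.
\end{lem}

\begin{proof}
With $B_s=B+sI$, both sides of (\ref{identity}) expand to $\av{A_J}+sI-2B_s+B_s\{C(s)+sI\}^{-1}B_s$. The lower bound is the case $B=C(s)$. For the upper bound, drop the last term of (\ref{identity}) and use $(A_J+sI)^{-1}\preceq I/s$.
\end{proof}

\begin{lem}\label{lem.moment}
Under (C1), $E\langle(\hat S_J-\Sigma)^2\rangle\preceq\kappa\tr(\Sigma)\Sigma/b$. For a fixed set $J$ and $\bar\Sigma_J=|J|\Sigma/b$, we also have $E(\hat S_J-\bar\Sigma_J)^2\preceq\kappa\tr(\Sigma)\bar\Sigma_J/b$.
\end{lem}

\begin{proof}
By the Cauchy--Schwarz inequality,
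\[
E\{\|X\|^2(v^\top X)^2\}=\sum_kE\{(\gamma_k^\top X)^2(v^\top X)^2\}\le\kappa\tr(\Sigma)\,v^\top\Sigma v,
\]
so $E(XX^\top)^2\preceq\kappa\tr(\Sigma)\Sigma$. Independent symmetric matrices $Y_i$ satisfy $E\{\sum_i(Y_i-EY_i)\}^2\preceq\sum_iEY_i^2$. Apply this to $Y_i=b^{-1}1(i\in J)X_iX_i^\top$, with $J$ either fixed or drawn from the all-splits design.
\end{proof}

\subsection{Proofs for Section~\ref{sec.method}}

\begin{proof}[Proof of Proposition~\ref{prop.ppca}]
For $m=1$ we have $C(s)=\hat S$. For $m=2$ put $A=\hat S_1$ and $B=\hat S_2$, and let $N_+$ count positive eigenvalues. For $s>0$ we have $2R(s)-I=f_s(A)-s(B+sI)^{-1}$. Hence
\begin{align*}
N_+\{2R(s)-I\}&=N_+\{(B+sI)^{1/2}f_s(A)(B+sI)^{1/2}-sI\}\\
&=N_+\{f_s(A)^{1/2}(B+sI)f_s(A)^{1/2}-sI\}\\
&=N_+\{A^{1/2}BA^{1/2}-s^2I\}.
\end{align*}
The first and third equalities are congruences by $(B+sI)^{1/2}$ and $(A+sI)^{1/2}$. The second holds because $TT^\top$ and $T^\top T$ have the same spectrum for square $T$. By (\ref{sign}), the number of $\hat\lambda_j$ above $s$ equals the number of singular values of $A^{1/2}B^{1/2}$ above $s$. Since $s>0$ is arbitrary, the two lists agree.

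By their definition through the cross-data matrix, the two CDM-PCA vectors for the singular value $s$ satisfy $Bv_1=sv_2$, $Av_2=sv_1$ and $v_1^\top v_2=1$. The CDM-PCA direction is that of $w=v_1+v_2$. Since $(A+sI)v_2=(B+sI)v_1=sw$, we get $R(s)w=w-(v_1+v_2)/2=w/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.eff}]
Scale so that $\lambda_r=1$. Put $a=mp_*/n$ and note that $ap_*\to0$. Let $V=\langle(\hat S_J-\Sigma)^2\rangle$. Lemma~\ref{lem.moment}, used also with $m=1$, gives for $j\le r$
\[
\|V\|\le\tr V=O_p(ap_*),\quad \gamma_j^\top V\gamma_j=O_p(a),\quad
\|\hat S-\Sigma\|=o_p(1),\quad \|(\hat S-\Sigma)\gamma_j\|=O_p(\sqrt a).
\]
By Lemma~\ref{lem.sandwich}, $H_s=\hat S-C(s)$ satisfies $0\preceq H_s\preceq2V$ for all $s\ge1/2$. The bounds that follow are therefore uniform in $s\ge1/2$. In particular $\|C(s)-\Sigma\|=o_p(1)$, so (\ref{sign}) gives $\hat\lambda_j=\lambda_j+o_p(1)$ for $j\le r$.

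Let $(\mu,g)$ be the $j$th eigenpair of $C(s)$. We have $\|H_s\gamma_j\|\le\|H_s\|^{1/2}\|H_s^{1/2}\gamma_j\|=o_p(\sqrt a)$. By (\ref{resid}) and (C2), both $\|g-\gamma_j\|$ and $\|\tilde\gamma_j-\gamma_j\|$ are $O_p(\sqrt a)$. The triangle inequality then shows that $\|H_s^{1/2}g\|$ and $\|H_s^{1/2}\tilde\gamma_k\|$, $k\le r$, are $O_p(\sqrt a)$. Hence
\[
(\tilde\lambda_k-\mu)\,\tilde\gamma_k^\top g=\tilde\gamma_k^\top H_sg=O_p(a).
\]
Taking $k=j$ and $s=\hat\lambda_j$, for which $\mu=\hat\lambda_j$, proves the first claim.

Now take $s=\hat\lambda_r$, so that $g=\hat\gamma_j$. For $k\ne j$ the display gives $\tilde\gamma_k^\top(g-\tilde\gamma_j)=O_p(a)$. For $k=j$ this quantity equals $-\|g-\tilde\gamma_j\|^2/2=O_p(a)$. Replacing $\tilde\gamma_k$ by $\gamma_k$ changes it by at most $\|\gamma_k-\tilde\gamma_k\|\|g-\tilde\gamma_j\|=O_p(a)$, which proves the second claim. Finally, (\ref{resid}) with $v=\tilde\gamma_j$ gives $\|g-\tilde\gamma_j\|\le C\|H_s\tilde\gamma_j\|=O_p(\sqrt{ap_*}\sqrt a)$.
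\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.many}]
Work in the basis $\gamma_1,\ldots,\gamma_p$, and let $s\in\mathcal T=[\lambda_r/2,2\lambda_r]$. Apply (\ref{resolvent}) with $A=\hat S_J$ and $B=\Sigma$, and put $W_J(s)=sGDQDG$. Since $DQ=I-(\Sigma+sI)Q$, we have $\|DQ\|\le C\min(1,\|D\|)$. Using also $\partial_sQ=-Q^2$, we get, uniformly on $\mathcal T$,
\[
\|W_J\|_F^2+\|\partial_sW_J\|_F^2\le C\min(\|D\|^2,\|D\|^4).
\]

We claim that the right side has expectation $o(1/b)$ under the joint law of the data and $J$. Write $D=D'+D''$, where $D'$ and $D''$ are the centered contributions of the observations with $\|X_i\|\le L$ and $\|X_i\|>L$. Then
\[
\min(\|D\|^2,\|D\|^4)\le16\|D'\|^4+4\|D''\|^2.
\]
For fixed $L$, the fourth moment formula for independent sums gives $E\|D'\|^4=O(b^{-2})$. Also $bE\|D''\|^2\le E\{\|X\|^41(\|X\|>L)\}$. Letting $b\to\infty$ and then $L\to\infty$ proves the claim.

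Let $W_J^\circ$ be the off-diagonal part of $W_J$. Multiplying all observations by a diagonal sign matrix conjugates $W_J$ by that matrix. Given the partition, the $m$ matrices $W_J^\circ$ are therefore independent with mean zero, and so are their derivatives in $s$. By Jensen's inequality over the partition,
\[
E\|\av{W_J^\circ}\|_F^2+E\|\partial_s\av{W_J^\circ}\|_F^2=o\{1/(mb)\}=o(1/n)
\]
uniformly on $\mathcal T$. The inequality $\sup_{\mathcal T}\|h\|\le|\mathcal T|^{-1}\int_{\mathcal T}\|h\|+\int_{\mathcal T}\|h'\|$ gives $\sup_{\mathcal T}\|\av{W_J^\circ}\|=o_p(n^{-1/2})$. The diagonal part of $\av{W_J}$ is uniformly $o_p(1)$. Thus, uniformly on $\mathcal T$,
\[
R(s)=\Lambda_n(s)+sG(\hat S-\Sigma)G+o_p(n^{-1/2}),
\]
where $\Lambda_n(s)=f_s(\Sigma)+o_p(1)$ is diagonal.

By (\ref{sign}), $\hat\lambda_r\to\lambda_r$ in probability. Also $f_s(\lambda_j)-f_s(\lambda_k)=s(\lambda_j-\lambda_k)/\{(\lambda_j+s)(\lambda_k+s)\}$. First-order perturbation about the diagonal matrix $\Lambda_n(\hat\lambda_r)$ therefore yields
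\[
\hat\gamma_j=\gamma_j+\sum_{k\ne j}\frac{\gamma_k^\top\hat S\gamma_j}{\lambda_j-\lambda_k}\gamma_k+o_p(n^{-1/2}).
\]
The vector $\tilde\gamma_j$ has the same expansion.
\end{proof}

For the rest of this subsection, scale so that $\lambda_r=1$ and use all splits. Define
\[
M_J(s)=I-f_s(\hat S_J),\quad U(s)=E\av{\tr\{\Sigma M_J(s)\}},\quad
t(s)=s+\frac{m-1}{n}U(s),\quad h_n=m\sqrt{\frac{\log n}{n}},
\]
with $M_J(\infty)=I$. The function $U$ is continuous and nondecreasing on $[0,\infty]$, with values in $[0,p_*]$. Under (C3), the Hanson--Wright inequality (Rudelson and Vershynin, 2013) states that
\begin{equation}\label{HW}
\Pr(|Z^\top AZ-\tr A|>y)\le2\exp\{-c\min(y^2/\|A\|_F^2,\;y/\|A\|)\}.
\end{equation}
Koltchinskii and Lounici (2017) show that $\|\hat S\|\le C\{\lambda_1+\tr(\Sigma)/n\}$ with probability at least $1-e^{-n}$. Hence $\|\hat S\|\le C_0$ with probability tending to one, for a constant $C_0$ free of $m$.

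\begin{lem}\label{lem.equiv}
Under the assumptions of Theorem~\ref{thm.weak}, suppose that $h_n\le c_0$ for a small enough constant $c_0$. With probability tending to one, for all $s\ge0$ with $t(s)\ge1/2$,
\[
\|R(s)-f_{t(s)}(\hat S)\|\le Ch_n/t(s)+n^{-3}.
\]
\end{lem}

\begin{proof}
\emph{Step 1: concentration.} Let $\zeta=C_1\sqrt{n\log n}$. Call $J$ good if
\[
|X_i^\top M_{J\setminus\{i\}}(s)X_i-U(s)|\le\zeta\qquad\text{for all }i\in J\text{ and }s\in[0,\infty].
\]
Let $\chi(J)$ be the indicator that $J$ is good, and put $\beta=\av{1-\chi(J)}$.

Fix $i$ and $s$, and consider the joint law of the data and $J$. The matrix $M_{J\setminus\{i\}}$ is independent of $X_i$ and lies between $0$ and $I$, and $\tr(\Sigma^2)=O(n)$. So (\ref{HW}) places the quadratic form within $C\sqrt{n\log n}$ of $\tr(\Sigma M_{J\setminus\{i\}})$, except with probability $n^{-7}$.

Deleting an index increases $M_J$ by a positive semidefinite matrix of rank at most one and norm at most one. It therefore increases $\tr(\Sigma M_J)$ by an amount in $[0,\lambda_1]$. McDiarmid's inequality for the independent pairs $(1(k\in J),X_k)$ places $\tr(\Sigma M_J)$ within $C\sqrt{n\log n}$ of $U(s)$, except with probability $n^{-7}$.

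Choose $O(n)$ values of $s$, including $0$ and $\infty$, between which $U$ increases by at most one. The quadratic form is monotone in $s$, so bounds at these values extend to all $s$. For large $C_1$, a union bound gives $E\beta=O(n^{-5})$. We may therefore work on the event where $\beta\le n^{-3}$ and $\|\hat S\|\le C_0$.

\emph{Step 2: a leave-one-out identity.} Let $s>0$, $q=1/m$ and $u=U(s)/b$, so that $t=t(s)=qs+(1-q)(s+u)$. For $i\notin J$ put
\[
u_{iJ}=X_i^\top M_JX_i/b,\qquad w_{iJ}=\chi(J\cup\{i\})\,\frac{s+u}{s+u_{iJ}}.
\]
The Sherman--Morrison formula gives $(\hat S_{J\cup\{i\}}+sI)^{-1}X_i=M_JX_i/(s+u_{iJ})$. The design probability of $J\cup\{i\}$ is $q/(1-q)$ times that of $J$, and $q/b=1/n$. Expanding $f_s(\hat S_J)=b^{-1}\sum_{i\in J}(\hat S_J+sI)^{-1}X_iX_i^\top$ and reindexing, we obtain
\[
(1-q)(s+u)\langle\chi(J)f_s(\hat S_J)\rangle=\Big\langle M_J\frac1n\sum_{i\notin J}w_{iJ}X_iX_i^\top\Big\rangle.
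\]
On the other hand, $\hat S=q\hat S_J+n^{-1}\sum_{i\notin J}X_iX_i^\top$ and $M_J\hat S_J=sf_s(\hat S_J)$. With $R=R(s)$, this gives
\[
(I-R)\hat S-qsR=\Big\langle M_J\frac1n\sum_{i\notin J}X_iX_i^\top\Big\rangle.
\]
Subtracting the two identities yields
\begin{equation}\label{loo}
\{f_t(\hat S)-R\}(\hat S+tI)=\Big\langle M_J\frac1n\sum_{i\notin J}(1-w_{iJ})X_iX_i^\top\Big\rangle-(1-q)(s+u)\langle\{1-\chi(J)\}f_s(\hat S_J)\rangle.
\end{equation}

\emph{Step 3: the bound.} The last term of (\ref{loo}) has norm at most $t\beta$. If $J\cup\{i\}$ is good, then $|u_{iJ}-u|\le\zeta/b=C_1h_n$. Since $s+u\ge t\ge1/2$, this gives $|1-w_{iJ}|\le4C_1h_n$ when $C_1c_0\le1/4$. Otherwise $w_{iJ}=0$. By the same reindexing, the design probability that $J\cup\{i\}$ is not good for some $i\notin J$ is at most $n(m-1)\beta\le1/n$. The first term on the right of (\ref{loo}) thus has norm at most $C_0(4C_1h_n+1/n)$. Multiplying by $(\hat S+tI)^{-1}$ proves the lemma for $s>0$. The case $s=0$ follows by continuity.
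\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.weak}]
If $h_n>c_0$, the claim follows from $\tilde g\le C_0$. So assume $h_n\le c_0$.

We first show that $t(\hat\lambda_r)\ge1/2$ with probability tending to one. This is clear if $t(0)\ge1/2$. Otherwise choose $s'>0$ with $t(s')=1/2$. Restricting $\hat S$ to $\Sr$ shows that $\tilde\lambda_r\ge1-o_p(1)$. Lemma~\ref{lem.equiv} gives $\lambda_r(R(s'))\ge2/3-Cc_0-o_p(1)$, which exceeds $1/2$ for small $c_0$. Hence $\hat\lambda_r>s'$, as required.

Put $t=t(\hat\lambda_r)$. Lemma~\ref{lem.sandwich} and (\ref{sign}) give $\hat\lambda_r\le\tilde\lambda_r\le C_0$, so $t\le Cn$. The $r$th eigengap of $f_t(\hat S)$ is
\[
\frac{t\,\tilde g}{(\tilde\lambda_r+t)(\tilde\lambda_{r+1}+t)}\ge\frac{\tilde g}{(1+2C_0)^2\,t}.
\]
Now (\ref{DK}) and Lemma~\ref{lem.equiv} give $\tilde g\|\hat P-\tilde P\|\le C(h_n+tn^{-3})\le Ch_n$.
\end{proof}

\subsection{Proofs for Section~\ref{sec.robust}}

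\begin{proof}[Proof of Theorem~\ref{thm.main}]
(a) Inversion reverses the semidefinite order, so $C(s)\succeq\Sigma$. Lemma~\ref{lem.sandwich} gives $C(s)\preceq m^{-1}\sum_\ell\Sigma_\ell$. The eigenvalue bounds follow from (\ref{sign}). If every $O_\ell$ vanishes on $\Sr$, all matrices split over $\Sr\oplus\Sr^\perp$. On $\Sr$ both methods return $\lambda_1,\ldots,\lambda_r$. On $\Sr^\perp$ the bounds just proved give $\lambda_k\le\hat\lambda_k\le\tilde\lambda_k$.

(b) Let $G=(\Sigma+sI)^{-1}$ and $g(s)=x^\top Gx$. By the Sherman--Morrison formula,
\[
\frac1m\sum_\ell(\Sigma_\ell+sI)^{-1}=G-\frac{\varepsilon\,Gxx^\top G}{1+m\varepsilon g(s)},\qquad
(\Sigma+e\,xx^\top+sI)^{-1}=G-\frac{e\,Gxx^\top G}{1+e\,g(s)}.
\]
These agree for $e=\varepsilon_m(s)$, which proves (\ref{exact}). The last statement follows from (\ref{sign}).

(c) We may assume $x\ne0$. The weight $\varepsilon_m(s)$ is increasing in $s$ and strictly decreasing in $m$. By (\ref{exact}) and (\ref{sign}), the $r$th $m$-PPCA eigenvalue $s_m$ is nonincreasing in $m$. Hence $e_m=\varepsilon_m(s_m)$ satisfies $\varepsilon=e_1>e_2>\cdots>0$.

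Write $\hat P_1=\tilde P$. By (b), $\hat P_m$ maximizes $\tr\{(\Sigma+e_mxx^\top)\Pi\}$ over rank-$r$ projections $\Pi$. Put
\[
\alpha=\mathcal L(\hat P_m)-\mathcal L(\hat P_{m+1}),\qquad \beta=x^\top(\hat P_m-\hat P_{m+1})x.
\]
The optimality of $\hat P_{m+1}$ and of $\hat P_m$ gives $e_{m+1}\beta\le\alpha\le e_m\beta$. Thus $\beta\ge0$, and then $\alpha\ge0$.

If $\alpha=0$, then $\beta=0$, so $\hat P_m$ is optimal for both weights. It then commutes with both matrices, and hence with $\Sigma$ and with $xx^\top$. As $\Sigma$ has distinct eigenvalues, $\hat P_m$ is a sum of $r$ of the matrices $\gamma_j\gamma_j^\top$. Commuting with $xx^\top$ forces $(\gamma_j^\top x)(\gamma_k^\top x)=0$ whenever $j$ appears in this sum and $k$ does not. This proves strictness.

(d) Under (\ref{pert}), parts (a) and (b) give $\varepsilon_m(\hat\lambda_j)=\varepsilon-(m-1)\varepsilon^2g(\lambda_j)+O(\varepsilon^3)$. The derivative of $\log\lambda_j(\Sigma+e\,xx^\top)$ in $e$ is $d_j+O(e)$. Therefore
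\begin{equation}\label{logdiff}
\log\hat\lambda_j-\log\tilde\lambda_j=-(m-1)\varepsilon^2d_j\,g(\lambda_j)+O(\varepsilon^3).
\end{equation}
Since $\rho_{jk}$ is the logistic function of $\log\lambda_j-\log\lambda_k$, the claim follows.

Under (\ref{pert0}), put $N=xx^\top-\Sigma$. The PCA matrix is $\Sigma_\varepsilon=\Sigma+\varepsilon N-\varepsilon^2xx^\top$, and the block average is $B=\Sigma+\varepsilon N-m\varepsilon^2xx^\top$. Up to $O(\varepsilon^2)$, the difference $\Sigma_\ell-B$ equals $(m-1)\varepsilon N$ for $\ell=1$ and $-\varepsilon N$ otherwise. By Lemma~\ref{lem.sandwich}, the last term of (\ref{identity}) is $O(\varepsilon^4)$. Hence, locally uniformly in $s>0$,
\[
C(s)=\Sigma_\varepsilon-(m-1)\varepsilon^2(xx^\top+NGN)+O(\varepsilon^3).
\]
At $s=\lambda_j$, direct calculation gives $\gamma_j^\top(xx^\top+NGN)\gamma_j=\lambda_j\{d_jg(\lambda_j)+1/2\}$. Since $\hat\lambda_j=\lambda_j+O(\varepsilon)$, equation (\ref{logdiff}) holds with the extra term $-(m-1)\varepsilon^2/2$. This term does not depend on $j$ and cancels in $\hat\rho_{jk}$.
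\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.break}]
We have $R(s)=(1-\pi)f_s(\Sigma)+\pi B(s)$ with $0\preceq B(s)\preceq I$. Thus
\[
(1-\pi)f_s(\lambda_j)\le\lambda_j(R(s))\le(1-\pi)f_s(\lambda_j)+\pi.
\]
The left side equals $1/2$ at $s=(1-2\pi)\lambda_j$, and the right side equals $1/2$ at $s=\lambda_j/(1-2\pi)$. The eigenvalue bounds follow from (\ref{sign}).

The condition $\pi<\pi^*$ means $\lambda_{r+1}<(1-2\pi)^2\lambda_r$, so it implies $\hat\lambda_{r+1}<\hat\lambda_r$. Let $s=\hat\lambda_r$. Apply the first inequality of (\ref{DK}) to $A'=R(s)$ and $A=(1-\pi)f_s(\Sigma)+\pi I/2$. Here $\|A'-A\|\le\pi/2$ and $\lambda_r(A')=1/2$, so
\[
\|\hat P-P\|\le\frac{\pi/2}{(1-\pi)\{1/2-f_s(\lambda_{r+1})\}}=\frac{\pi}{1-\pi}\cdot\frac{s+\lambda_{r+1}}{s-\lambda_{r+1}}.
\]
The right side decreases in $s$, and it is below one exactly when $\lambda_{r+1}<(1-2\pi)s$. Inserting $s\ge(1-2\pi)\lambda_r$ gives the stated bound.

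If $\pi>\pi^*$, choose $s$ with $(1-2\pi)\lambda_r<s<\lambda_{r+1}/(1-2\pi)$. Let every arbitrary block equal $T\sum_{j\le r+1,\,j\ne r}\gamma_j\gamma_j^\top$. For large $T$, the $r$ directions in this sum are eigenvectors of $R(s)$ with eigenvalues above $1/2$. Hence $\hat\lambda_r>s$. The vector $\gamma_r$ is an eigenvector of $R(\hat\lambda_r)$ with eigenvalue $(1-\pi)f_{\hat\lambda_r}(\lambda_r)<1/2$, so $\hat P\gamma_r=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.sample}]
Write $R^0$ for the clean sample and $R$ for the modified sample. Let $s\in\mathcal T=[\lambda_r/2,2\lambda_r]$ and $v=\kappa mp_*/(2n)$. By (\ref{resolvent}), Lemma~\ref{lem.moment} and the inequality $u/(u+s)^2\le1/(4s)$,
\[
0\preceq f_s(\Sigma)-ER^0(s)\preceq G\,E\langle(\hat S_J-\Sigma)^2\rangle\,G\preceq\frac{\kappa\tr(\Sigma)}{4sb}I\preceq vI,
\qquad G=(\Sigma+sI)^{-1}.
\]

Fix a partition $J_1,\ldots,J_m$ and put $Y_\ell=f_s(\hat S_{J_\ell})-Ef_s(\hat S_{J_\ell})$. These matrices are independent and have norm at most one. Use the first form of (\ref{resolvent}) with $A=\hat S_{J_\ell}$ and $B=\bar\Sigma_{J_\ell}$. With the corresponding $G$, $D$ and $Q$, Lemma~\ref{lem.moment} gives
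\[
EY_\ell^2\preceq E\{f_s(A)-f_s(B)\}^2=s^2G\,E(DQ^2D)\,G\preceq G\,E(D^2)\,G\preceq vI.
\]
Since $e^y\le1+y+y^2$ on $[-1,1]$, we have $Ee^{\pm Y_\ell}\preceq e^vI$. Applying the Golden--Thompson inequality one block at a time, as in Ahlswede and Winter (2002), gives $E\tr\exp(\pm\sum_\ell Y_\ell)\le pe^{mv}$.

The map $\tr\exp$ is convex, so the same bound holds for $m(R^0-ER^0)$ after averaging over partitions. By Markov's inequality,
\[
\Pr\big\{\|R^0(s)-ER^0(s)\|>v+m^{-1}\log(2pm/\delta)\big\}\le\delta/m.
\]
Take a union bound over the midpoints of $m$ equal subintervals of $\mathcal T$ on the logarithmic scale. Each $f_s(A)$ is $1/4$-Lipschitz in $\log s$, so passing to all of $\mathcal T$ costs at most $1/m$.

The set $J$ meets any given $K$ indices with design probability at most $K/m$, and $0\preceq f_s\preceq I$. Hence $\|R-R^0\|\le K/m$ for every replacement. Altogether, with probability at least $1-\delta$,
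\[
\sup_{s\in\mathcal T}\|R(s)-f_s(\Sigma)\|\le2v+\frac{K+1+\log(2pm/\delta)}{m}\le\eta.
\]

Let $s_\pm=\lambda_r\{(1+2\eta)/(1-2\eta)\}^{\pm1}$. These points lie in $\mathcal T$ because $\eta\le1/6$, and $f_{s_\pm}(\lambda_r)=1/2\mp\eta$. By (\ref{sign}), $s_-\le\hat\lambda_r\le s_+$. At $s=\hat\lambda_r$,
\[
\frac12-f_s(\lambda_{r+1})\ge\frac12-f_{s_-}(\lambda_{r+1})=\frac{\theta-2\eta}{2(1-2\eta\theta)}\ge\frac\theta3.
\]
Thus $\lambda_{r+1}(R(s))\le1/2-\theta/3+\eta<1/2$, which gives $\hat\lambda_{r+1}<\hat\lambda_r$. The first inequality of (\ref{DK}) gives $\|\hat P-P\|\le3\eta/\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.weakrob}]
Scale so that $\lambda_r=1$. Since $f_0(\hat S_J)$ is a projection of rank at most $|J|$, we have $U(0)\ge p_*-\lambda_1n/m\ge p_*/2$ for large $m$. We can thus choose $m_0$ so that $t_0=t(0)\ge\max(1/2,4C_0)$ for $m\ge m_0$. For fixed $m$, $t_0$ is bounded. By Lemma~\ref{lem.equiv}, with probability tending to one,
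\begin{equation}\label{Rzero}
\|R(0)-f_{t_0}(\hat S)\|\le C\sqrt{\log n/n},\qquad \|R(0)\|\le1/4.
\end{equation}

Let $\mathbf X_J$ be the matrix with columns $X_i$, $i\in J$, and suppose $1\le|J|\le2n/m$. For a unit vector $z$, the vector $\mathbf X_Jz$ again satisfies (C3). By (\ref{HW}), $\big|\|\mathbf X_Jz\|^2-p_*\big|\le p_*/4$ except with probability $2e^{-cn}$. A $1/4$-net of the unit sphere with at most $9^{2n/m}$ points gives $\|\mathbf X_J^\top\mathbf X_J-p_*I\|\le p_*/2$. After enlarging $m_0$, the failure probability is exponentially small. So is the design probability that $|J|>2n/m$.

Hence there is a constant $c_1$ with the following property. With probability tending to one, the nonempty sets $J$ for which $\mathbf X_J^\top\mathbf X_J\succeq c_1^2nI$ fails have total design probability at most $1/n$.

If $\omega>c_1/8$, the theorem follows from $\tilde g\le C_0$. Suppose that $\omega\le c_1/8$ and $\mathbf X_J^\top\mathbf X_J\succeq c_1^2nI$. The span of $\{X_i'\}_{i\in J}$ equals that of $\{X_i+e_i\}_{i\in J}$ and has dimension $|J|$. A unit vector $\mathbf X_Jz$ has $\|z\|\le1/(c_1\sqrt n)$, so it lies within $\omega/c_1$ of this span. The projections onto the clean and the modified spans therefore differ by at most $\omega/c_1$. Writing $R'$ for the modified sample, we get
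\[
\|R'(0)-R(0)\|\le\omega/c_1+1/n.
\]
Together with (\ref{Rzero}), this gives $\|R'(0)\|<1/2$. So the $r$th $m$-PPCA eigenvalue of the modified sample is zero, and $\hat P'$ is a leading eigenprojection of $R'(0)$. The $r$th eigengap of $f_{t_0}(\hat S)$ is at least $\tilde g/C$, and (\ref{DK}) completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor.bbp}]
For each replaced index, let $Z_i$ be $\nu_i$ multiplied by an independent $\chi_p$ variable, so that $Z_i\sim N(0,I)$. Use $X_i=\Sigma^{1/2}Z_i$ as the clean observation at that index. The outlier is then a nonzero multiple of $X_i+e_i$ with $e_i=(I-\Sigma^{1/2})Z_i$. Set $e_i=0$ at the other indices. Since $I-\Sigma^{1/2}$ has rank $r$ and bounded norm, $E\omega^2=O(K/n)\to0$.

For clean Gaussian data, $\tilde\lambda_r\to\lambda_r\{1+c/(\lambda_r-1)\}$ and $\tilde\lambda_{r+1}\to(1+\sqrt c)^2$ (Baik and Silverstein, 2006), so $\tilde g$ has a positive limit. Moreover, $\gamma_j^\top\tilde P\gamma_j$ converges to the stated value (Paul, 2007; Benaych-Georges and Nadakuditi, 2011). Theorem~\ref{thm.weakrob} gives $\|\hat P'-\tilde P\|=o_p(1)$, which proves the claim.
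\end{proof}

\end{document}
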